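# Minimum Cost Strong Structural Resilient Co-Design Is NP-Hard to Approximate Within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the approximability of minimum cost placement in selective strong structural systems theory, when the cost of a device depends on its location. For every fixed $\varepsilon>0$ and every fixed number of failures, we show that resilient actuation selection, sensing selection, and actuation-sensing-communication co-design are NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of states. This holds for sparse directed networks with two cost values, and for undirected networks of maximum degree three with three cost values. The exponent is optimal for actuation and sensing selection when the descriptor matrix is nonsingular and diagonal. The main step is to prove that the smallest satisfying assignment of a monotone circuit with $N$ nodes is NP-hard to approximate within $N^{1-\varepsilon}$. The reduction is deterministic and does not use the PCP theorem. As a further consequence, the power dominating set problem, with unit costs, is NP-hard to approximate within $n^{1/2-\varepsilon}$. The co-design problem with homogeneous costs is not covered by these results.

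## I. Introduction

The parameters of a large network are seldom known, so it is natural to place actuators and sensors in a way that works for all parameter values. This is the purpose of strong structural systems theory [2]. Popli, Pequito, Kar, Aguiar and Ilić [1] allowed entries to be zero, nonzero or arbitrary, and asked for the cheapest actuators, sensors and communication links that tolerate $k$ failures. They proposed designs under an assumption on the stair form of the system, and left open the search for efficient algorithms and for other tractable classes.

Exact minimization is NP-hard [6], [7], so the practical question is how close to the optimum an efficient algorithm can come. Neighboring problems suggest a favorable answer. For a known plant, the smallest number of actuated states can be approximated within a logarithmic factor [5]. For almost all realizations of a structure, a minimum cost placement can be found in polynomial time [4]. Moreover, a given placement can be tested for strong structural controllability in polynomial time [3].

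For networks, strong structural controllability is equivalent to zero forcing [8]. Aazami [9] proved a hardness factor of $2^{\log^{1-\varepsilon}n}$ for weighted zero forcing. Aazami and Stilp [10] obtained the same factor for power domination, which models the placement of phasor measurement units. Parameterized hardness is studied in [11], [12]. These results leave room for an $n^{o(1)}$-approximation.

The same gap appears in the underlying Boolean problem, which asks for the fewest inputs that satisfy a circuit of AND and OR gates [13]. To our knowledge, its known NP-hardness factors are of the form $N^{o(1)}$ [14], [15]. Polynomial factors have been obtained under a planted dense subgraph conjecture [16]. An $N^{1-\varepsilon}$ integrality gap is sketched in [17], together with approximation algorithms for bounded depth. Umans [18] proved polynomial NP-hardness for a variant in which a nondeterministic circuit accepts a monotone set. That variant does not transfer to zero forcing, which can only simulate monotone gates.

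The main contributions of this paper are threefold: (*i*) we prove that monotone circuit satisfiability with the fewest inputs is NP-hard to approximate within $N^{1-\varepsilon}$; (*ii*) we deduce hardness within $n^{1-\varepsilon}$ for all three problems of [1] with heterogeneous costs and fixed $k$, even on networks that satisfy the assumption of [1]; and (*iii*) we obtain hardness within $n^{1/2-\varepsilon}$ for power domination with unit costs.

Several ingredients are borrowed. Creating a gap by encoding the witness with an expanding graph follows Umans [18], and we use the expanders of [20]. Taking a conjunction over a family of hash functions follows Marx [19], and the hash functions are the fingerprints of [21]. Layered constructions of gaps appear in [16], [17], and simulations of gates by propagation appear in [9]–[11]. The new step is to encode *every prefix* of the witness, so that a monotone circuit can recover a short list of possible witnesses one bit at a time.

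The rest of the paper is organized as follows. Section II states the problems, and Section III presents the results. Section IV illustrates two of the constructions, and Section V discusses further research. All proofs are in the Appendix.

## II. Problem Formulation

Consider the regular descriptor system
$$
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^n .
$$
A *selective structural matrix* has entries in $\{0,\times,\otimes\}$, which stand for zero, an arbitrary nonzero real number, and an arbitrary real number. A *realization* of $(\bar E,\bar A,\bar B,\bar C)$ is any choice of such numbers with $\det(\lambda E-A)\not\equiv0$. An information pattern $\bar K$ has $\bar K_{ij}=\times$ when a link carries measurement $j$ to actuator $i$.

**Definition 1.** The tuple $(\bar E,\bar A,\bar B)$ is *selective strong structural controllable* (SSSC) if $\operatorname{rank}[\lambda E-A\;\;B]=n$ for every realization and every $\lambda\in\mathbb C$. The tuple $(\bar E,\bar A,\bar C)$ is *selective strong structural observable* (SSSO) if $(\bar E^\intercal,\bar A^\intercal,\bar C^\intercal)$ is SSSC. A number $\lambda$ is a *selective strong structural fixed mode* (SSSFM) if, for some realization, $\det(\lambda E-A-BKC)=0$ for all $K$ that vanish outside $\bar K$. $\diamond$

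The last notion asks that some realization have a fixed mode in the usual sense [23]. In the following problems, taken from [1], the data are $\bar E$, $\bar A$, a number $k$ of failures, and positive costs. At most $(k+1)n$ actuators and $(k+1)n$ sensors are available.

▷ **Minimum Cost Resilient Actuation Selection Problem**

$\mathcal P_1$: Each entry $\times$ in row $i$ of $\bar B$ costs $w_i^B$. Find a cheapest $\bar B$ with entries in $\{0,\times\}$ that remains SSSC after any $k$ or fewer columns are deleted. $\diamond$

▷ **Minimum Cost Resilient Sensing Selection Problem**

$\mathcal P_2$: Each entry $\times$ in column $i$ of $\bar C$ costs $w_i^C$. Find a cheapest $\bar C$ with entries in $\{0,\times\}$ that remains SSSO after any $k$ or fewer rows are deleted. $\diamond$

▷ **Minimum Cost Resilient Actuation-Sensing-Communication Selection Problem**

$\mathcal P_3$: In addition, each entry $\bar K_{ij}=\times$ costs $w_{ij}^K$. Find a cheapest $(\bar B,\bar C,\bar K)$ that has no SSSFM after any $k$ or fewer devices (actuators, sensors or links) are deleted. $\diamond$

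An actuator or sensor is *dedicated* if it involves a single state. Designs are not required to be dedicated. Problem $\mathcal P_2$ is $\mathcal P_1$ for the transposed structure, so we discuss only $\mathcal P_1$ and $\mathcal P_3$. Every statement about $\mathcal P_1$ applies to $\mathcal P_2$ with sensing costs in place of actuation costs.

Our lower bounds use only the following structures.

**Definition 2 (Network).** The *network* of a loopless digraph on $\{1,\dots,n\}$ has $\bar E$ diagonal with diagonal entries $\times$. Furthermore, $\bar A_{vv}=\otimes$, $\bar A_{vu}=\times$ for every arc $u\to v$, and all other entries of $\bar A$ are zero. An undirected edge stands for two opposite arcs. $\diamond$

## III. Approximability of Minimum Cost Resilient Co-Design

We proceed as follows. First, Lemma 1 reduces the design problems on networks to a coloring process. Next, Theorem 1 establishes the gap for monotone circuits. Theorems 2 and 3 transfer it to directed and undirected networks, and Proposition 1 gives the matching upper bound. Lastly, Theorem 4 treats power domination.

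**Definition 3 (Forcing).** Color the vertices of a set $S$ black and all others white. A black vertex with exactly one white out-neighbor *forces* that neighbor to become black. The set $S$ is *forcing* if repeated forces make every vertex black. $\diamond$

The next lemma combines the criterion of [8] with the pairing of actuators and sensors used in [1].

**Lemma 1.** Consider a network and any $k\ge0$.

(i) If $S$ is forcing, then $\mathcal P_3$ has a feasible design with $k+1$ dedicated actuators on each state of $S$, and with $(k+1)|S|$ dedicated sensors and $(k+1)|S|$ links. Its actuators are feasible for $\mathcal P_1$.

(ii) If $\bar B$ is feasible for $\mathcal P_1$, or belongs to a feasible design for $\mathcal P_3$, then the set of its nonzero rows is forcing. $\diamond$

**Definition 4 (Monotone circuit).** A *monotone circuit* is an acyclic circuit with one output, no constants, and AND and OR gates of fan-in two. Its *nodes* are its inputs and gates. It *accepts* a set $Z$ of inputs if it outputs one when exactly the inputs in $Z$ are one. A *certificate* is a set of nodes that contains the output, both predecessors of each of its AND gates, and a predecessor of each of its OR gates. $\diamond$

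The inputs in a certificate form an accepted set, and every accepted set contains the inputs of some certificate.

**Theorem 1 (Monotone circuits).** For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a monotone circuit with $N$ nodes, where $N$ is at least the number of variables of $\varphi$, such that:

(i) if $\varphi$ is satisfiable, then the circuit has a certificate with at most $N^{\varepsilon}$ nodes;

(ii) if $\varphi$ is unsatisfiable, then every accepted set has at least $N^{1-\varepsilon}$ elements. $\diamond$

The proof uses one external result. It is the main expander theorem of Guruswami, Umans and Vadhan [20], with their parameter $\alpha=1/4$ and with error $1/2$. We write $[M]=\{1,\dots,M\}$.

**Lemma 2 ([20]).** For all integers $2\le L\le\Lambda$, there is a map $\Gamma:[\Lambda]\times[\Delta]\to[M]$, computable in time polynomial in $\log\Lambda$, with
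$$
\Delta=O\big((\log\Lambda\,\log L)^5\big),\qquad M\le\Delta^2L^{5/4},
$$
such that $|\Gamma(X\times[\Delta])|\ge\Delta L/2$ for every $X\subseteq[\Lambda]$ with $|X|=L$. $\diamond$

The following lemma is the core of the argument.

**Lemma 3.** For every fixed $\eta>0$, there are a constant $c$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ with sufficiently many variables, it outputs a power of four $q$, at least the number of variables, and a monotone circuit with $q^2$ inputs and at most $q^c$ nodes, such that:

(i) if $\varphi$ is satisfiable, then the circuit accepts a set of at most $q^\eta$ inputs;

(ii) if $\varphi$ is unsatisfiable, then it rejects every set of fewer than $q^{3/2}$ inputs. $\diamond$

Intuitively, the chosen inputs vouch for the prefixes of an assignment, and few inputs can vouch for only few strings. The circuit extends these strings bit by bit and stores them in a hash table. A collision can fool the circuit into accepting, but never into rejecting. It is therefore enough to run one table for each of many hash functions and to require that all tables accept.

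We now return to networks. A set of states is declared *admissible* for actuation. Admissible states have actuation cost $1$, the others have actuation cost $n$, and all sensing and link costs are $1$.

**Theorem 2 (Directed networks).** Fix $\varepsilon\in(0,1/2)$ and $k\ge0$. Given a network with $n$ states and $O(n)$ arcs, and a set of admissible states, it is NP-hard to distinguish between the following cases:

(i) $\mathcal P_3$ has a feasible design with at most $n^{\varepsilon}$ devices in total, whose actuators are dedicated and act on admissible states;

(ii) no $\bar B$ that acts only on admissible states, and on fewer than $n^{1-\varepsilon}$ of them, is SSSC, even without failures.

Consequently, for every fixed $\varepsilon>0$, problems $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ are NP-hard to approximate within $n^{1-\varepsilon}$, with costs in $\{1,n\}$. $\diamond$

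**Remark 1.** The networks constructed for Theorem 2 have a Hamiltonian path, and all their other arcs point backward along it. Hence one inadmissible state is forcing by itself. Ordering the states in reverse along the path makes $\bar A$ lower Hessenberg with $\times$ on the superdiagonal. In this stair form, every step difference is a single row or a single column, so Assumption 1 of [1] holds. That assumption therefore does not make heterogeneous costs tractable, even approximately. $\diamond$

Symmetric interconnections and bounded degrees do not help either. For an undirected graph, call a nonempty vertex set $F$ a *fort* if no vertex outside $F$ has exactly one neighbor in $F$. If a fort is initially white, then it remains white, since no force into it can be the first.

**Lemma 4.** From a monotone circuit with $N$ nodes, one can construct in polynomial time an undirected graph $H$ with $\Theta(N)$ vertices and maximum degree at most three, with the following property. The inputs are identified with a vertex set $X$, and there is a vertex set $U$ disjoint from $X$ such that, for every $Z\subseteq X$:

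(i) if $Z$ is accepted, then $U\cup Z$ is forcing;

(ii) if $Z$ is rejected, then $H$ has a fort disjoint from $U\cup Z$. $\diamond$

**Theorem 3 (Undirected networks).** Fix $\varepsilon>0$ and $k\ge0$. Problems $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ are NP-hard to approximate within $n^{1-\varepsilon}$ on undirected networks of maximum degree three, with costs in $\{1,n,n^2\}$. For $\mathcal P_3$, all sensing and link costs can be taken equal to one. $\diamond$

The next observation shows that the exponent in Theorems 2 and 3 is optimal for $\mathcal P_1$ and $\mathcal P_2$, unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** Suppose that $\bar E$ is diagonal with diagonal entries $\times$, and let $\bar A$ be arbitrary. Then $\mathcal P_1$ and $\mathcal P_2$ can be approximated within $(k+1)n$ in polynomial time. $\diamond$

Finally, polynomial hardness persists with unit costs when one device covers several states. A vertex set of an undirected graph is *power dominating* if, together with all its neighbors, it is forcing (see [10]).

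**Theorem 4 (Power domination).** For every fixed $\varepsilon>0$, the minimum size of a power dominating set of an undirected graph with $n$ vertices is NP-hard to approximate within $n^{1/2-\varepsilon}$. $\diamond$

## IV. Illustrative Example

We first illustrate the hash tables of Lemma 3. Each stored bit uses two wires, one for the value one and one for the value zero. Consider the unsatisfiable formula
$$
\varphi=(x_1\vee x_3)\wedge(\neg x_1\vee x_3)\wedge(x_1\vee\neg x_3)\wedge(\neg x_1\vee\neg x_3),
$$
and suppose that the inputs vouch exactly for the prefixes of $001$ and $100$. These strings represent the integers $1$ and $4$, so they collide modulo $3$. Their common cell then has both wires of $x_1$ and both wires of $x_3$ equal to one. Every clause appears satisfied, and this table accepts. Modulo $5$, the strings stay apart and both fail $\varphi$, so the conjunction over the tables rejects.

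Next, consider the circuit $z_1\wedge(z_2\vee z_3)$, which has five nodes. The proof of Theorem 2 assigns six rules to it: one for each input, two for the OR gate, and one for the AND gate. The resulting network has $n=2(5+6)=22$ states.

Let $k=0$. One actuator suffices by Remark 1. However, deriving the output takes four rules, so every admissible forcing set has at least four states. Thus every sparsest design acts on an inadmissible state and costs $22$. In contrast, the eight states associated with four such rules are forcing and cost $8$. A cheapest design therefore need not be a sparsest one, as the construction in [1, Theorem 8] requires, even under Assumption 1 of that paper.

## V. Conclusions and Further Research

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the three problems of [1] within $n^{1-\varepsilon}$ when costs depend on location. For actuation and sensing selection with a nonsingular diagonal descriptor matrix, adding states in order of cost already attains the best possible exponent. Substantially better guarantees must therefore exploit the costs, or graph structure beyond sparsity, symmetry and bounded degree.

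We have not determined the approximability of the homogeneous problem, that is, of the zero forcing number. For undirected graphs, it admits an approximation factor governed by the pathwidth [24]. Other open directions are planar networks, the optimal exponent for power domination, and a matching upper bound for $\mathcal P_3$.

## Appendix

Throughout, formulas are padded with unused variables when needed, so that all size parameters exceed any required constant.

**Proof of Lemma 1:** A left null vector of $[\lambda E-A\;\;B]$ is a left null vector of $\lambda E-A-BKC$ for every $K$ and $C$. Hence every uncontrollable mode is a fixed mode.

(i) Let $s=|S|$, and list the forces in order as $u_1\to v_1,\dots,u_{n-s}\to v_{n-s}$. The $u_l$ are distinct, because a vertex that has forced has no white out-neighbor left. If $l'>l$, then $v_{l'}$ is white when $u_l$ forces, so it is neither $u_l$ nor an out-neighbor of $u_l$. Therefore, for every realization and every $\lambda$, the submatrix of $\lambda E-A$ with rows $v_1,\dots,v_{n-s}$ and columns $u_1,\dots,u_{n-s}$ is triangular with nonzero diagonal.

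The omitted rows are those of $S$. Let $T$ be the set of $s$ omitted columns. Place a dedicated actuator on each state of $S$ and a dedicated sensor on each state of $T$, and join them by a perfect matching of $s$ links. Then $\det(\lambda E-A-BKC)$ is a polynomial in the $s$ gains. Up to sign, the coefficient of their product is the triangular minor times the nonzero entries of $B$ and $C$. The polynomial is thus nonzero, and there is no SSSFM.

Now take $k+1$ disjoint copies of these devices. After $k$ failures, one copy is intact, and the other gains can be set to zero. This proves feasibility for $\mathcal P_3$. Feasibility for $\mathcal P_1$ follows from the first paragraph.

(ii) Suppose that the set of nonzero rows is not forcing, and let $F\neq\emptyset$ be the set that remains white. Each $u\notin F$ has either no out-neighbor or at least two out-neighbors in $F$. Each $u\in F$ has a free entry $A_{uu}$. Hence every column of $A$ can be chosen so that its entries in the rows of $F$ sum to zero. The indicator vector of $F$ then annihilates $[A\;\;B]$, so $\lambda=0$ is uncontrollable and fixed. ∎

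**Proof of Lemma 3:** Let $\varphi$ have $\nu$ variables and no repeated clauses, so that it has $O(\nu^3)$ clauses. Let $q$ be the least power of four with $q\ge\nu^{\max\{104,\,7/\eta\}}$, and let $L=2q^{3/2}$.

Apply Lemma 2 with $\Lambda=2^{\nu+1}$, regarding the nonempty binary strings of length at most $\nu$ as distinct elements of $[\Lambda]$. For large $\nu$, we have $L\le\Lambda$ and
$$
\Delta\le\nu^6,\qquad M\le3\nu^{12}q^{15/8}\le q^2 .
$$
The inputs of the circuit are $z_1,\dots,z_{q^2}$, and we identify a set $Z$ of inputs with its set of indices.

Say that $Z$ *supports* a nonempty string $x$ if $\Gamma(x,i)\in Z$ for all $i\in[\Delta]$. Call $x$ a *candidate* if $Z$ supports all its nonempty prefixes, including $x$ itself. The empty string is a candidate. By Lemma 2, supporting $L$ strings takes at least $L/2$ inputs. Hence
$$
|Z|<q^{3/2}\quad\Longrightarrow\quad\text{there are fewer than $L$ nonempty candidates.}\tag{1}
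$$

*Registers.* We allow constants for the moment. A string $x$ of length $t$ is represented by
$$
\langle x\rangle=(1,\;x_1,\,1-x_1,\;\dots,\;x_t,\,1-x_t)\in\{0,1\}^{2t+1},
$$
and the zero vector represents an empty register.

Every Boolean circuit $f$ on $t$ bits has a monotone version $f^+$, of size linear in $t$ and the size of $f$, such that
$$
f^+(\langle x\rangle)=f(x),\qquad f^+(0)=0 .
$$
To obtain it, compute each gate together with its negation by De Morgan's laws, and take the AND of the result with the first bit of the register.

For a register $R$ with first bit $R_0$ and a constant $\beta\in\{0,1\}$, put
$$
R\cdot\beta=\big(R,\;R_0\wedge\beta,\;R_0\wedge(1-\beta)\big).
$$
Thus $\langle x\rangle\cdot\beta=\langle x\beta\rangle$ and $0\cdot\beta=0$.

Let $f_{t,i,j}$ be a Boolean circuit of size polynomial in $\nu$ that tests whether $\Gamma(x,i)=j$ for a string $x$ of length $t$. Define the monotone test
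$$
\sigma_t(R)=\bigwedge_{i=1}^{\Delta}\;\bigvee_{j=1}^{M}\big(f^+_{t,i,j}(R)\wedge z_j\big).
$$
Then $\sigma_t(0)=0$, and $\sigma_t(\langle x\rangle)=1$ if and only if $Z$ supports $x$.

*Tables.* For every prime $p\le q^5$, we build registers $R^p_{t,r}$, for $0\le t\le\nu$ and $r\in\mathbb Z/p\mathbb Z$. Set $R^p_{0,0}=(1)$, and $R^p_{0,r}=(0)$ for $r\ne0$. For $t\ge1$, set, bitwise,
$$
R^p_{t,r}=\bigvee_{(r',\beta):\;2r'+\beta\equiv r\ (\mathrm{mod}\ p)}\sigma_t\big(R^p_{t-1,r'}\cdot\beta\big)\wedge\big(R^p_{t-1,r'}\cdot\beta\big).\tag{2}
$$
The output of the circuit is
$$
\bigwedge_{p}\;\bigvee_{r}\;\varphi^+\big(R^p_{\nu,r}\big).\tag{3}
$$
All index ranges and all subcircuits have size polynomial in $q$. The circuit thus has at most $q^c$ nodes for a constant $c$, and it can be built in polynomial time. Below, we read a string as an integer in binary, with its most significant bit first.

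*Proof of (i).* Let $x$ satisfy $\varphi$, and let $x^t$ be its prefix of length $t$. Take
$$
Z=\{\Gamma(x^t,i):1\le t\le\nu,\ i\in[\Delta]\},\qquad |Z|\le\nu^7\le q^\eta .
$$
For every $p$, induction on $t$ in (2) and monotonicity give
$$
R^p_{t,\;x^t\bmod p}\ \ge\ \langle x^t\rangle
$$
coordinatewise. Since $\varphi^+$ is monotone and $\varphi^+(\langle x\rangle)=1$, every term of the conjunction (3) equals one.

*Proof of (ii).* Let $|Z|<q^{3/2}$. By (1), there are fewer than $L^2/2=2q^3$ pairs of distinct candidates of equal length. The difference of each pair is a nonzero integer of absolute value less than $2^\nu$, so it has fewer than $\nu$ prime divisors. Hence fewer than $2q^4$ primes divide any of these differences. For large $q$, Chebyshev's estimate gives more than $2q^4$ primes up to $q^5$. We may therefore fix a prime $p\le q^5$ modulo which candidates of equal length are distinct.

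We claim that $R^p_{t,r}=\langle x\rangle$ if some candidate $x$ of length $t$ is congruent to $r$, and that $R^p_{t,r}=0$ otherwise. This holds for $t=0$. Suppose that it holds for $t-1$. Then the nonzero terms of (2) are exactly the vectors $\langle x'\beta\rangle$ for which $x'$ is a candidate of length $t-1$, the set $Z$ supports $x'\beta$, and $x'\beta\equiv r$. These strings are the candidates of length $t$ congruent to $r$, and there is at most one of them. The claim follows.

Since $\varphi$ is unsatisfiable, we conclude that $\varphi^+(R^p_{\nu,r})=0$ for every $r$. Thus (3) equals zero.

*Constants.* Replace the constant $0$ by the AND of all inputs, and the constant $1$ by their OR. In (i), the set $Z$ is nonempty, so this cannot decrease the output. In (ii), the set $Z$ omits an input, so this cannot increase the output. ∎

**Proof of Theorem 1:** Apply Lemma 3 with $\eta=\varepsilon/4$, and call the resulting circuit $\mathcal C$. Fix an integer $m\ge2(c+2)/\varepsilon$, and assume that $q\ge16m^4$.

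Let $V=\mathbb F_q^m$. Index the $q^2$ inputs of $\mathcal C$ by the pairs $(s,y)\in\mathbb F_q^2$, and put
$$
g_{s,y}=s\,(1,y,\dots,y^{m-1})\in V .
$$
This is a standard small-bias multiset (compare [22]).

The new circuit has layers $0,1,\dots,2m$, each with one signal for every $v\in V$. The signals of layer $0$ are its inputs. For $j\ge1$, the signal $(j,v)$ is the output of a copy of $\mathcal C$ whose input $(s,y)$ is the signal $(j-1,\,v+g_{s,y})$. The output is the signal $(2m,0)$.

There are at most $q^m+2m\,q^{m+c}\le q^{m+c+1}$ nodes. Add unused inputs so that there are exactly $N=q^{m+c+1}$.

(i) Suppose that $\mathcal C$ accepts a set $Z^*$ with $|Z^*|\le q^\eta$, and fix a certificate of $\mathcal C$ whose inputs lie in $Z^*$. Select the copy that computes the output. Whenever a copy is selected, also select the copies that feed its inputs in $Z^*$. At most $q^{\eta(2m-j)}$ copies are selected in layer $j$. The union of their certificates is a certificate of the whole circuit, and its size is at most
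$$
2m\,q^{2\eta m+c}\le q^{\varepsilon m/2+c+1}\le q^{\varepsilon m}\le N^\varepsilon .
$$

(ii) Consider the operator $(\mathcal Af)(v)=\sum_{s,y}f(v+g_{s,y})$ on real functions on $V$. Since $q$ is a power of two, the characters
$$
v\mapsto(-1)^{\operatorname{Tr}\langle\alpha,v\rangle},\qquad\alpha\in V,
$$
form an orthogonal basis of eigenvectors, where $\operatorname{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$. Writing $\alpha(y)=\sum_{i=0}^{m-1}\alpha_iy^i$, the eigenvalue associated with $\alpha$ is
$$
\sum_{y}\sum_s(-1)^{\operatorname{Tr}(s\,\alpha(y))}=q\cdot\big|\{y:\alpha(y)=0\}\big| .
$$
It equals $q^2$ for $\alpha=0$, and lies in $[0,mq]$ otherwise.

Let $T_j\subseteq V$ be the set of signals of layer $j$ that equal one, and suppose that $|T_{j-1}|\le q^{m-1}$. The mean of $\mathcal A\mathbf 1_{T_{j-1}}$ is
$$
\mu=q^{2-m}|T_{j-1}|\le q\le q^{3/2}/2 .
$$
The copy at $(j,v)$ has exactly $(\mathcal A\mathbf 1_{T_{j-1}})(v)$ inputs equal to one. As $\varphi$ is unsatisfiable, this number is at least $q^{3/2}$ for every $v\in T_j$. Therefore
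$$
\frac{q^3}{4}\,|T_j|\;\le\;\big\|\mathcal A\mathbf 1_{T_{j-1}}-\mu\mathbf 1\big\|_2^2\;\le\;m^2q^2\,|T_{j-1}| .
$$
Since $q\ge16m^4$, it follows that $|T_j|\le q^{-1/2}|T_{j-1}|$.

Consequently, if $|T_0|\le q^{m-1}$, then $|T_{2m}|\le q^{-1}$, so $T_{2m}$ is empty and the circuit rejects. Every accepted set thus has more than $q^{m-1}$ elements. Finally, $q^{m-1}\ge N^{1-\varepsilon}$, because $\varepsilon(m+c+1)\ge c+2$. ∎

In the next two proofs, we describe a circuit by *rules*, each with a set of *premises* and a *head*. An AND gate is the head of one rule, whose premises are its predecessors. An OR gate is the head of two rules, each with one of its predecessors as the premise. A set of rules *derives* a node if the node can be obtained by repeatedly adding the head of a rule whose premises have all been obtained.

**Proof of Theorem 2:** Apply Theorem 1 with $\varepsilon/2$. Number the nodes $1,\dots,N$, with the output numbered $1$. To the rules of the gates, add for each input one rule with that input as head and with no premises. Number the rules $1,\dots,r$, where $N\le r\le2N$.

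A certificate yields a set of at most as many rules that derives node $1$. Conversely, if a set of rules derives node $1$, then the heads of its premise-free rules form an accepted set.

The digraph has $n=2(N+r)\le6N$ vertices, joined in the directed path
$$
a_1\to a_1'\to a_2\to a_2'\to\dots\to a_N'\to b_1\to b_1'\to\dots\to b_r\to b_r' .
$$
Its remaining arcs all point backward along this path:

- for $j\ge2$, there are arcs from $a_j'$ to both $a_1$ and $a_1'$;
- if rule $\rho$ has head $j$, there is an arc from $b_\rho$ to $a_j$;
- if rule $\rho$ has premise $j$, there are arcs from $b_\rho$ to both $a_j$ and $a_j'$.

There are $O(n)$ arcs. The admissible states are the $b_\rho$ and the $b_\rho'$.

Suppose that a set $\mathcal R$ of rules derives node $1$, and let $S=\{b_\rho,b_\rho':\rho\in\mathcal R\}$. Process the rules in the order of a derivation. When rule $\rho$ with head $j$ is reached, all out-neighbors of $b_\rho$ other than $a_j$ are black. Hence $a_j$ becomes black, and then so does $a_j'$, its only out-neighbor. Eventually $a_1$ is black. The whole path then becomes black in order, because all other arcs point backward. Thus $S$ is forcing.

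For satisfiable $\varphi$, Lemma 1(i) now gives a design with at most $6(k+1)N^{\varepsilon/2}\le n^\varepsilon$ devices. This is case (i).

Conversely, let $S$ be an admissible forcing set, and let $\mathcal R=\{\rho:b_\rho'\in S\}$. We claim that $\mathcal R$ derives node $1$. Suppose not, and let
$$
F=\{a_j,a_j':\ \mathcal R\text{ does not derive }j\}.
$$
This set contains $a_1$ and $a_1'$, and is initially white. Consider the first force into $F$, and let $u$ be the forcing vertex.

- The vertex $u$ is not of the form $a_j$. Its target would be $a_j'\in F$, so $a_j$ would be in $F$ and still white.
- It is not of the form $a_j'$. Indeed, $a_1'$ is white, and every other $a_j'$ has the two white out-neighbors $a_1$ and $a_1'$.
- It is not of the form $b_\rho'$, since these vertices have no arc into $F$.

Hence $u=b_\rho$ for some $\rho$. All premises of $\rho$ are derived by $\mathcal R$, since otherwise $b_\rho$ would have two white out-neighbors. The target is therefore $a_j$, where $j$ is the head of $\rho$, and $b_\rho'$ is already black.

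The only in-neighbor of $b_\rho'$ is $b_\rho$, which cannot have forced it while $a_j$ was white. So $b_\rho'\in S$, that is, $\rho\in\mathcal R$. Then $\mathcal R$ derives $j$, which contradicts $a_j\in F$. The claim follows.

For unsatisfiable $\varphi$, we obtain $|S|\ge|\mathcal R|\ge N^{1-\varepsilon/2}\ge n^{1-\varepsilon}$. By Lemma 1(ii) with no failures, this is case (ii).

In case (i), the optimal costs of $\mathcal P_1$ and $\mathcal P_3$ are at most $n^\varepsilon$. In case (ii), both are at least $n^{1-\varepsilon}$, since an inadmissible state alone costs $n$. As $\varepsilon$ is arbitrary, the last assertion follows. ∎

**Proof of Lemma 4:** Take the rules of the gates. For each input, add a *feedback rule* with that input as head and the output as its only premise. Starting from a rejected set of inputs, the output is never obtained, since no feedback rule applies before the output is obtained. Starting from an accepted set, we obtain the output, then all inputs, and then all nodes.

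If a node $j$ is a premise of $l\ge2$ rules, introduce new nodes $j_1,\dots,j_l$ and the rules
$$
j\Rightarrow j_1,\quad j_1\Rightarrow j_2,\quad\dots,\quad j_{l-1}\Rightarrow j_l .
$$
Replace the $l$ original uses of $j$ by $j_1,\dots,j_l$. The properties above are preserved. There are $\Theta(N)$ nodes and rules, and each node now occurs in at most three rules.

The graph $H$ has a vertex $v_j$ for each node $j$, and a vertex $f_\rho$ for each rule $\rho$. The vertex $f_\rho$ is adjacent to the vertex of the head of $\rho$. For each premise $j$ of $\rho$, add four new vertices $e,g,h,d$, together with the path
$$
v_j-e-g-h-d
$$
and the edge $h-f_\rho$. We call these vertices a *branch* from $j$ to $\rho$. All degrees are at most three. Let $X$ consist of the vertices of the inputs, and let $U$ consist of all the $f_\rho$ and all the vertices $e$.

(i) Let $U$ be black. If $v_j$ is black, then in each branch from $j$, the vertices $g$, $h$ and $d$ become black in turn, forced if necessary by $e$, $g$ and $h$. If the vertices $h$ of all branches to $\rho$ are black, then $f_\rho$ makes the vertex of the head black. Thus, from an accepted $Z$, all the $v_j$ become black, and then so do all branches.

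(ii) Let $Z$ be rejected, and call a node *missing* if it is not obtained from $Z$. The output is missing. Let $F$ contain:

- the vertex $v_j$ of every missing node $j$;
- the vertices $g$ and $d$ of every branch from a missing node;
- the vertex $h$ of every branch from a missing node to a rule with a missing head.

Then $F$ is nonempty and disjoint from $U\cup Z$. We check each vertex outside $F$.

A vertex $v_j$ has neighbors only in $U$, so none in $F$. In a branch from a node that is not missing, no vertex has a neighbor in $F$. In a branch from a missing node $j$, the vertex $e$ has the two neighbors $v_j$ and $g$ in $F$, and the vertex $h$ has the two neighbors $g$ and $d$ in $F$.

Finally, consider $f_\rho$. If the head of $\rho$ is not missing, then $f_\rho$ has no neighbor in $F$. If the head is missing, then so is some premise, and $f_\rho$ has at least two neighbors in $F$. Hence $F$ is a fort. ∎

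**Proof of Theorem 3:** Assume that $\varepsilon<1$. Apply Theorem 1 with $\delta=\varepsilon/3$, and then Lemma 4. The graph has $n=\Theta(N)$ vertices, and $n\ge N$. Assign actuation cost $1$ to $U$, cost $n$ to $X$, and cost $n^2$ to all other states. Let all sensing and link costs be one.

If $\varphi$ is satisfiable, then $U\cup Z$ is forcing for some $Z\subseteq X$ with $|Z|\le N^\delta$. By Lemma 1(i), both $\mathcal P_1$ and $\mathcal P_3$ have a feasible design of cost at most
$$
(k+1)\big(n+nN^\delta+2n\big)\le4(k+1)\,nN^\delta .
$$

If $\varphi$ is unsatisfiable, consider the set $S$ of states actuated by a feasible design. It is forcing by Lemma 1(ii). If $S\not\subseteq U\cup X$, then the design costs at least $n^2$. Otherwise, $S\cap X$ is accepted by Lemma 4(ii), so $|S\cap X|\ge N^{1-\delta}$. In both cases, the cost is at least $nN^{1-\delta}$.

The ratio of the two bounds is $N^{1-2\delta}/(4(k+1))$, which exceeds $n^{1-\varepsilon}$ for large $N$. ∎

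**Proof of Proposition 1:** Call a set of states *controlling* if one dedicated actuator on each of its states gives an SSSC system. Multiplication by $E^{-1}$ preserves the structures of $A$ and $B$. Hence this property can be tested in polynomial time by the necessary and sufficient coloring test of [3, Theorem 12].

Supersets of controlling sets are controlling. Also, the nonzero rows of any feasible $\bar B$ form a controlling set, because the image of $B$ lies in the span of the corresponding coordinate vectors.

Add states in order of increasing cost until the set is controlling, and place $k+1$ dedicated actuators on each. This design is feasible. The last state added costs no more than the most expensive state actuated by an optimal design. Therefore the total cost is at most $(k+1)n$ times the optimum. ∎

**Proof of Theorem 4:** Assume that $\varepsilon<1/2$. Apply Theorem 1 with $\delta=\varepsilon/2$, and take $N+1$ disjoint copies of the graph $H$ of Lemma 4. For each $x\in X$, add a vertex $z_x$ adjacent to all copies of $x$. Add one more vertex $o$, adjacent to every $z_x$ and to all copies of all vertices of $U$. The resulting graph has $n=\Theta(N^2)$ vertices.

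If $Z$ is accepted, choose $o$ and the vertices $z_x$ with $x\in Z$. These vertices and their neighbors include all the new vertices, as well as $U\cup Z$ in every copy. By Lemma 4(i), every copy becomes black. For satisfiable $\varphi$, the optimum is thus at most $1+N^\delta$.

Now let $\varphi$ be unsatisfiable, and let $P$ be a vertex set with $|P|<N^{1-\delta}$. At least two copies of $H$ contain no vertex of $P$. The set $Z=\{x:z_x\in P\}$ is rejected, so Lemma 4(ii) gives a fort $F$ of $H$ disjoint from $U\cup Z$. Let $F'$ be the union of the images of $F$ in those two copies.

The vertex $o$ has no neighbor in $F'$. Each $z_x$ has zero or two neighbors in $F'$, and has none if $x\in Z$. Hence $F'$ is a fort that contains no vertex of $P$ and no neighbor of $P$. Therefore $P$ is not power dominating.

The ratio $N^{1-\delta}/(1+N^\delta)$ exceeds $n^{1/2-\varepsilon}$ for large $N$. ∎
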